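# Limits of Line-Wise Stability Certificates in Lossless Inverter Grids: The Role of the Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage droop gains are usually fixed, whereas the network state changes with every dispatch. A recent certificate of Wang et al. bounds these gains line by line in terms of that state, but does not say how much a better certificate could achieve. In this paper, we answer this question for lossless, quasi-stationary networks whose gains must stabilize every state within a voltage band and line angle limits. We measure a design by its budget, the sum of its inverse voltage droop gains. Under a common angle limit, the least budget is proportional to the maximum cut of the network, up to a network-independent factor that tends to one as the band and the limit shrink. The line-wise budget is then optimal on bipartite networks, and within the sharp factors 3/2 on planar networks and 2 in general. One Laplacian matrix inequality comes within $1.139\,(v_{\max}/v_{\min})^2$ of the optimum, which is NP-hard to approximate closely when the band and the limit are small. With unequal attainable limits of at most 60° and a fixed band, the line-wise budget loses a factor $O(\log^2 n)$ on $n$ buses, and $O(\log n)$ on planar networks. Both orders are attained at flat voltage.

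## I. Introduction

In a grid of inverter-based resources (IBRs), voltage droop gains that are stable at one operating point can be unstable at another. Unless the inverters are retuned at every dispatch, one set of gains must serve all states that the operator allows. Lowering the gains has a cost: the inverse gain $1/k_{q,i}$ is the reactive power that inverter $i$ must supply per unit of relative voltage deviation. It is therefore natural to ask how small the total budget $\sum_i 1/k_{q,i}$ can be.

Decentralized certificates [1]–[5] give scalable sufficient conditions for stability. In particular, Wang, Chatterjee, Geng, Pates and Mallada [1] charge each line an amount that depends on its loading and reactive power mismatch, and require each bus to cover the charges of its lines. The conservatism of such conditions has been examined numerically [4], [6] and, at a given state, through an exact criterion [7]. These works do not determine what is lost when the gains must cover a whole range of states.

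In this paper, we compare the certificate of [1] with the best possible gains over an *operating envelope*, defined by a voltage band and angle limits. The comparison is with exact stability in the model of [1]. Our lower bounds therefore apply to every certificate for that model, centralized or not.

The comparison is governed by which lines can be stressed at the same time. Under a common angle limit, all lines of a cut can be in their worst state together, and every state is dominated by a mixture of cuts. We show that the charges of one maximum cut are necessary in total. After a network-independent inflation they are also sufficient, and all other lines can be left uncharged. With unequal limits, cycles constrain the angles more severely, and the gap grows with the size of the network. The same analysis gives, for envelopes, the comparison with [4] that was left open in [1] (Remark 2).

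The closest prior result is that of Bačić et al. [7], who characterize stability at one state by the definiteness of one matrix, sharpening energy-based conditions such as [8]. We start from their criterion and quantify it over all states of the envelope. Robust droop design is studied through sufficient conditions in [3], [9]. Our tools have earlier sources. Maximum cuts were used to prove hardness for interval matrices in [10], the semidefinite bound comes from [11], [12], and the covering argument follows [13]. The results on unequal limits use the embeddings of Bourgain [14] and Rao [15], and adapt the examples of [16], [17]. To our knowledge, the relation between these objects and droop stability is new.

Section II collects the facts on cuts and embeddings, and Section III sets up the model. Section IV states and proves the results. Section V gives an example, and Section VI concludes.

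## II. Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ buses, line weights $b_e>0$ and weighted Laplacian $L$. In sums over lines, $i$ and $j$ are the ends of $e$. We write $b(F)=\sum_{e\in F}b_e$ and $\theta_{ij}=\theta_i-\theta_j$.

### A. Maximum Cuts

A *cut* is the set $\partial S$ of lines with exactly one end in some $S\subseteq V$. Let $\mathrm{mc}$ be the largest weight of a cut. On bipartite graphs, $\mathrm{mc}=b(E)$. A uniformly random $S$ shows that $\mathrm{mc}\ge b(E)/2$ always. On planar graphs, splitting the classes of a four-coloring into two random pairs gives $\mathrm{mc}\ge 2b(E)/3$.

**Lemma 1 (Domination by a maximum cut).** *Let $C^\star$ be a maximum cut. For every cut $C$ and every $p\in\mathbb R^n_{\ge0}$,*
$$\sum_{e\in C}b_e(p_i+p_j)\le 2\sum_{e\in C^\star}b_e\max\{p_i,p_j\}.$$

*Proof.* See Appendix A. ∎

### B. Approximation and Hardness

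In its dual form, the Goemans–Williamson theorem [12] states that
$$\min\Big\{\sum_i y_i:\ \mathrm{diag}(y)\succeq L\Big\}\le \frac{4\,\mathrm{mc}}{\alpha},\qquad \alpha=0.8785\ldots \tag{1}$$

Call $\sigma>1$ a *hardness threshold* if, for each $\sigma'\in[1,\sigma)$, computing a number in $[\mathrm{mc},\sigma'\mathrm{mc}]$ from a graph with rational weights is NP-hard. Håstad [18] proved that $17/16$ is a hardness threshold. Under the Unique Games Conjecture, so is $1/\alpha$ [19], [20]. A recent preprint [21] announces hardness at $1/\alpha$ without that conjecture; we do not rely on it.

### C. Loading Many Lines at Once

Give each line a length $\bar\theta_e$, and let $\ell$ be the shortest-path distance. The lengths are *attainable* if $\ell(i,j)=\bar\theta_e$ for every line. Equal lengths are always attainable.

**Lemma 2 (After Bourgain [14] and Rao [15]).** *For positive attainable lengths, there is a random $\theta\in\mathbb R^n$ such that every line satisfies $|\theta_{ij}|\le\bar\theta_e$ surely and $\mathbb E\,\theta_{ij}^2\ge\bar\theta_e^2/D$. Here $D=O(\log^2n)$ in general, and $D=O(\log n)$ if $G$ is planar.*

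*Proof.* See Appendix B. ∎

## III. Network Model

We use the small-signal model of [1]. A *state* is a pair $(v,\theta)\in\mathbb R^n_{>0}\times\mathbb R^n$ of voltage magnitudes and angles. Each state is an equilibrium for suitable set points.

### A. IBR Model

Write $\phi_i=\Delta\theta_i$ and $\rho_i=\Delta\ln v_i$. Every bus has a grid-forming inverter with filtered droop,
$$\tau_{\omega,i}\ddot\phi_i+\dot\phi_i=-k_{p,i}\Delta P_i,\qquad \tau_{v,i}\dot\rho_i+\rho_i=-k_{q,i}\Delta Q_i, \tag{2}$$
where all parameters are positive. We put $\kappa_i=1/k_{q,i}$ and $\kappa(S)=\sum_{i\in S}\kappa_i$.

### B. Line Model

A lossless line of susceptance $b_e$ carries
$$P_{ij}=b_ev_iv_j\sin\theta_{ij},\qquad Q_{ij}=b_e(v_i^2-v_iv_j\cos\theta_{ij}).$$
Its Jacobian in the variables $(\theta,\ln v)$ is symmetric, with quadratic form $b_eh_e$, where
$$\begin{aligned}h_e={}&v_iv_j\cos\theta_{ij}\big[(\phi_i-\phi_j)^2-(\rho_i+\rho_j)^2\big]\\&+2v_iv_j\sin\theta_{ij}\,(\phi_i-\phi_j)(\rho_i+\rho_j)+2v_i^2\rho_i^2+2v_j^2\rho_j^2.\end{aligned} \tag{3}$$

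For $|\theta_{ij}|<\pi/2$, let $\delta$ be the least number for which $h_e+\delta(\rho_i^2+\rho_j^2)$ is positive semidefinite. Minimizing over $\phi$ leaves a $2\times2$ eigenvalue problem, which gives
$$\delta=v_iv_j\sec\theta_{ij}+\sqrt{v_i^2v_j^2\sec^2\theta_{ij}+(v_i^2-v_j^2)^2}-v_i^2-v_j^2. \tag{4}$$

The line condition of [1, Theorem 2] says that the loop shift $d_e\ge0$ satisfies $d_e\ge b_e\delta$, with $\sum_{e\ni i}d_e=\kappa_i$. We use it in the form $\kappa_i>\sum_{e\ni i}b_e\delta$, which permits unused budget and excludes marginal modes.

### C. Interconnection and Operating Envelope

The injections $P_i,Q_i$ are the sums of the flows leaving bus $i$. A state is *stable* if (2) is asymptotically stable modulo a uniform angle shift. Define
$$H(\phi,\rho)=\sum_i\kappa_i\rho_i^2+\sum_eb_eh_e. \tag{5}$$

**Lemma 3 (Exact criterion [7, Theorem 1]).** *A state with all $|\theta_{ij}|<\pi/2$ is stable if and only if $H(\phi,\rho)>0$ whenever $\rho\ne0$.*

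*Proof.* Appendix C gives a short proof for the model (2). ∎

**Definition 1 (Envelope and budget).** Fix $0<\underline v\le\bar v$ and attainable limits $\bar\theta_e\in[0,\pi/2)$. The *envelope* is the set of states with
$$\underline v\le v_i\le\bar v\quad(i\in V),\qquad |\theta_{ij}|\le\bar\theta_e\quad(e\in E).$$
A vector $\kappa$ is *safe* if all these states are stable. Its *budget* is $\kappa(V)$. The infimum of the budgets of safe vectors is denoted by $B^\star$.

Let $\bar\delta_e$ be the maximum of (4) over the envelope. The certificate of [1] leads to the *line-wise budget*
$$B_{\rm line}=2\sum_eb_e\bar\delta_e\ \ge\ B^\star. \tag{6}$$
The inequality follows from Lemma 3.

Choosing the shifts $d_e$ anew at each state does not lower (6). Indeed, $\delta$ is nonnegative, increasing in $|\theta_{ij}|$, and symmetric and homogeneous in $(v_i,v_j)$. Hence all lines at bus $i$ attain $\bar\delta_e$ in a single state, with $v_i=\bar v$ and $\theta=\ell(i,\cdot)$.

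## IV. Limits of the Line-Wise Certificate

### A. Main Results

Put $\eta=\bar v/\underline v$. Theorems 1–3 assume a **common limit** $\bar\theta_e=\bar\theta$, so that $\bar\delta_e=\bar\delta$. They use the constants
$$\gamma=\bar v^2(\sec\bar\theta-1)+\tfrac12(\bar v-\underline v)^2,\qquad \Lambda=\eta^6\sec\bar\theta, \tag{7}$$
and exclude the trivial case $\gamma=0$. None of $\eta,\bar\delta,\gamma,\Lambda$ depends on the network.

**Theorem 1 (Maximum-cut law).** *Under a common limit, every network satisfies*
$$2\bar\delta\,\mathrm{mc}\ \le\ B^\star\ \le\ 2\Lambda\bar\delta\,\mathrm{mc}. \tag{8}$$
*More precisely, if $C^\star$ is a maximum cut, then $\kappa$ is safe whenever*
$$\kappa_i>\Lambda\bar\delta\sum_{e\in C^\star,\ e\ni i}b_e\qquad\text{for all } i. \tag{9}$$
*The ratio $B_{\rm line}/B^\star$ equals $1$ on bipartite networks, is at most $3/2$ on planar networks, and is at most $2$ in general. For $\eta=1$ and any $\bar\theta\in(0,\pi/2)$, neither constant can be lowered.*

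Cuts also govern the safety of each individual gain vector.

**Theorem 2 (Cut condition).** *Under a common limit, define*
$$\mu(\kappa)=\max_{C\text{ a cut}}\ \max_{f\ne0}\ \frac{\sum_{e\in C}b_e(f_i+f_j)^2}{\sum_i\kappa_if_i^2+\bar v^2f^\top Lf}.$$
*Then $\kappa$ is safe if $\gamma\mu(\kappa)<\eta^{-4}$, and is not safe if $\gamma\mu(\kappa)\ge\eta^5\sec^2\bar\theta$.*

The next result describes how much of the gap can be recovered efficiently or locally. For a fixed band and limit, a *radius-$r$ rule* chooses $\kappa_i$ from the isomorphism class of the rooted weighted subgraph induced by the buses within $r$ hops of $i$. It uses neither bus identifiers nor the size of the network.

**Theorem 3 (Attainable improvements).** *Fix a band and a common limit.*

i. *Every $\kappa$ with $\mathrm{diag}(\kappa)\succ\gamma L$ is safe. The infimum of their budgets is the value of a semidefinite program, and is at most $(\eta^2/\alpha)B^\star<1.139\,\eta^2B^\star$.*

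ii. *If $\sigma$ is a hardness threshold and $1\le\sigma'<\sigma/\Lambda$, then computing a number in $[B^\star,\sigma'B^\star]$ is NP-hard.*

iii. *A radius-$r$ rule that is safe on all networks spends at least $B_{\rm line}$ on every network with no odd cycle of length at most $2r+1$.*

**Remark 1.** As $\eta\to1$ and $\bar\theta\to0$, we have $\Lambda\to1$. Thus (8) and Theorem 2 become exact, uniformly over all networks. Under the Unique Games Conjecture, parts i and ii of Theorem 3 then meet at the factor $1/\alpha$.

The factor 2 depends on the limit being common to all lines.

**Theorem 4 (Unequal limits).** *Let the limits be attainable, with $0<\bar\theta_e\le\pi/3$. Then, with absolute implied constants,*
$$\frac{B_{\rm line}}{B^\star}\le 2\eta^2+\begin{cases}O(\log^2n)&\text{in general},\\ O(\log n)&\text{on planar networks.}\end{cases}$$
*Both orders are attained for infinitely many $n$ by networks with unit susceptances, $\underline v=\bar v=1$ and suitable limits. The general examples have degree at most four, and their largest limit does not depend on $n$.*

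**Remark 2 (Comparison with the bus-local condition).** In our notation, the condition of Niehues et al. [4, Eq. (5)] reads
$$\kappa_i\ge2\sum_{e\ni i}b_e(v_iv_j\sec\theta_{ij}-v_i^2).$$
For $\eta=1$ it agrees with that of [1]. Over a band, taking $v_i=\underline v$ and $v_j=\bar v$ shows that it needs a budget of at least $4\underline v(\bar v-\underline v)b(E)$. At $\bar\theta=0$, (12) below gives $B_{\rm line}\le2(\bar v-\underline v)^2b(E)$. The bus-local budget is then larger by a factor of at least $2/(\eta-1)$. Unlike the line-wise budget, it is not within a constant factor of optimal under a common limit.

### B. Proofs of Theorems 1–3

#### 1) A line identity

Complete the square in $\phi_i-\phi_j$ in (3), as in the Schur complements of [1], [7]. Then use
$$(v_i^2+v_j^2)(v_i^2\rho_i^2+v_j^2\rho_j^2)=(v_i^2\rho_i-v_j^2\rho_j)^2+v_i^2v_j^2(\rho_i+\rho_j)^2.$$
This gives
$$\begin{aligned}h_e={}&v_iv_j\cos\theta_{ij}\big[\phi_i-\phi_j+(\rho_i+\rho_j)\tan\theta_{ij}\big]^2\\&+\frac{2(v_i^2\rho_i-v_j^2\rho_j)^2}{v_i^2+v_j^2}-\gamma_e(\rho_i+\rho_j)^2,\end{aligned} \tag{10}$$
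where
$$\gamma_e=v_iv_j(\sec\theta_{ij}-1)+\frac{v_iv_j}{v_i^2+v_j^2}(v_i-v_j)^2. \tag{11}$$

On the envelope $\gamma_e\le\gamma$, so $\bar\delta\le2\gamma$.

At the corner $(v_i,v_j,\theta_{ij})=(\bar v,\underline v,\bar\theta)$ we have $\gamma_e\ge\gamma/\eta$, because $\eta/(1+\eta^2)\ge1/(2\eta)$. There, take $(\rho_i,\rho_j)=(v_j^2,v_i^2)$ and choose $\phi$ to cancel the first square in (10). We obtain
$$\bar\delta\ge\frac\gamma\eta\cdot\frac{(1+\eta^2)^2}{1+\eta^4}.$$
The last fraction is at least $2/\eta$, since
$$\eta(1+\eta^2)^2-2(1+\eta^4)=\eta^3(\eta-1)^2+\eta^3+\eta-2\ge0.$$
Hence
$$2\gamma/\eta^2\le\bar\delta\le2\gamma. \tag{12}$$

#### 2) Reduction of states to cuts

Fix a state in the envelope, and define two random cuts.

For the first, let $S$ contain the buses for which $\lfloor\theta_i/\bar\theta+U\rfloor$ is even, with $U$ uniform on $[0,1)$. Since $|\theta_{ij}|\le\bar\theta$, line $e$ is cut with probability $|\theta_{ij}|/\bar\theta$.

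For the second, let $S=\{i:v_i>T\}$, with $T$ uniform on $[\underline v,\bar v]$. Line $e$ is cut with probability $|v_i-v_j|/(\bar v-\underline v)$.

By (11) and the convexity of the secant,
$$\gamma_e\le\bar v^2(\sec\bar\theta-1)\frac{|\theta_{ij}|}{\bar\theta}+\tfrac12(\bar v-\underline v)^2\frac{|v_i-v_j|}{\bar v-\underline v}.$$
Choose between the two cuts with probabilities proportional to the two summands of $\gamma$ in (7), omitting a summand that vanishes. The resulting cut $C$ satisfies $\gamma_e\le\gamma\Pr[e\in C]$ for every line.

For given $\rho$, some outcome $C$ makes $\sum_{e\in C}b_e(\rho_i+\rho_j)^2$ at least its mean. For that cut, (10) yields
$$H\ge\sum_i\kappa_i\rho_i^2+\frac1{\bar v^2}\sum_{e\in E}b_e(v_i^2\rho_i-v_j^2\rho_j)^2-\gamma\sum_{e\in C}b_e(\rho_i+\rho_j)^2. \tag{13}$$

#### 3) The lower bound in (8)

Let $(v_+,v_-,\bar\theta)$ attain $\bar\delta$. Choose $(\phi_+,\rho_+,\phi_-,\rho_-)$ with $\rho_+^2+\rho_-^2=1$ at which (3) equals $-\bar\delta$. Let $\partial S$ be a maximum cut.

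Assign $(v_i,\theta_i,\phi_i,\rho_i)=(v_+,\bar\theta,\phi_+,\rho_+)$ on $S$, and $(v_-,0,\phi_-,\rho_-)$ elsewhere. This state lies in the envelope. Cut lines have $h_e=-\bar\delta$, and all other lines have $h_e=0$. For safe $\kappa$, Lemma 3 gives
$$\kappa(S)\rho_+^2+\kappa(V\setminus S)\rho_-^2>\bar\delta\,\mathrm{mc}.$$
Exchanging $S$ with its complement and adding the two inequalities gives $\kappa(V)>2\bar\delta\,\mathrm{mc}$.

#### 4) Safety of the design (9)

Lemma 1 with $p_i=\rho_i^2$ bounds the last sum in (13):
$$\sum_{e\in C}b_e(\rho_i+\rho_j)^2\le2\sum_{e\in C}b_e(\rho_i^2+\rho_j^2)\le4\sum_{e\in C^\star}b_e\max\{\rho_i^2,\rho_j^2\}. \tag{14}$$
Put $q=\gamma\bar v^2/\underline v^4$, $t=\eta^2+q$ and $d=2\gamma t$. We claim that every line satisfies
$$d(\rho_i^2+\rho_j^2)+\bar v^{-2}w^2\ge4\gamma\max\{\rho_i^2,\rho_j^2\},\qquad w=v_i^2\rho_i-v_j^2\rho_j. \tag{15}$$

By symmetry, assume $\rho_i^2\ge\rho_j^2$. Since $\rho_i=(v_j^2\rho_j+w)/v_i^2$, the Cauchy–Schwarz inequality gives
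$$\rho_i^2\le\Big(\frac{\eta^4}{d}+\frac{\bar v^2}{\underline v^4}\Big)\big(d\rho_j^2+\bar v^{-2}w^2\big).$$
The first factor equals $(\eta^4+2tq)/d=(t^2+q^2)/d$, and $q\le t-1$. The left side of (15) is therefore at least
$$2\gamma\Big(t+\frac{t}{t^2+(t-1)^2}\Big)\rho_i^2=2\gamma\Big(2+\frac{2(t-1)^3}{t^2+(t-1)^2}\Big)\rho_i^2\ge4\gamma\rho_i^2.$$
This proves (15). Combining (13)–(15),
$$H\ge\sum_i\Big(\kappa_i-d\sum_{e\in C^\star,\ e\ni i}b_e\Big)\rho_i^2.$$

Finally,
$$t=\eta^2\big[\eta^2\sec\bar\theta-(\eta^2-1)+\tfrac12(\eta-1)^2\big]\le\eta^4\sec\bar\theta,$$
so $d\le\Lambda\bar\delta$ by (12). Thus (9) implies safety. Summing (9) over the buses gives the upper bound in (8).

#### 5) The Laplacian certificate and the sharp constants

Write $C=\partial S$ in (13). Let $\xi_i=\rho_i$ on $S$ and $\xi_i=-\rho_i$ elsewhere. Then $\xi^\top L\xi\ge\sum_{e\in C}b_e(\rho_i+\rho_j)^2$, so
$$H\ge\xi^\top(\mathrm{diag}(\kappa)-\gamma L)\xi.$$
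Hence $\mathrm{diag}(\kappa)\succ\gamma L$ implies safety. By (1), (12) and (8), the infimum of these budgets is at most
$$4\gamma\,\mathrm{mc}/\alpha\le2\eta^2\bar\delta\,\mathrm{mc}/\alpha\le\eta^2B^\star/\alpha.$$
This proves Theorem 3.i.

By (6) and (8), $1\le B_{\rm line}/B^\star\le b(E)/\mathrm{mc}$. Section II-A now gives the constants $1$, $3/2$ and $2$.

For sharpness, take $\eta=1$, so that $\bar\delta=2\gamma$, and take the complete graph with unit susceptances. Since $L\preceq nI$, we have $B^\star\le\gamma n^2$, whereas $B_{\rm line}=2\gamma n(n-1)$. The ratio is at least $2-2/n$. This bound tends to $2$, and equals $3/2$ for the planar graph $K_4$. Theorem 1 is proved.

#### 6) The cut condition

Suppose $\gamma\mu<\eta^{-4}$ and $\rho\neq0$. With $f_i=v_i^2|\rho_i|$, inequality (13) gives
$$\bar v^4H\ge\sum_i\kappa_if_i^2+\bar v^2f^\top Lf-\gamma\eta^4\sum_{e\in C}b_e(f_i+f_j)^2>0.$$
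Hence $\kappa$ is safe.

Conversely, let $C=\partial S$ and $f$ attain $\mu$. Replacing $f$ by $|f|$ does not lower the quotient, so assume $f\ge0$. Take $(v_i,\theta_i)=(\bar v,\bar\theta)$ on $S$ and $(\underline v,0)$ elsewhere. Put $\rho_i=f_i/v_i^2$, with $\phi_i=-\rho_i\tan\bar\theta$ on $S$ and $\phi_i=\rho_i\tan\bar\theta$ elsewhere.

On cut lines the first square in (10) vanishes and $\gamma_e\ge\gamma/\eta$, so
$$h_e\le\underline v^{-2}(f_i-f_j)^2-\gamma\eta^{-1}\bar v^{-4}(f_i+f_j)^2.$$
On the other lines, $h_e=v_i^{-2}\sec^2\bar\theta\,(f_i-f_j)^2$. Therefore
$$\underline v^4H\le\big(\sec^2\bar\theta-\gamma\mu\eta^{-5}\big)\Big(\sum_i\kappa_if_i^2+\bar v^2f^\top Lf\Big).$$
This is nonpositive when $\gamma\mu\ge\eta^5\sec^2\bar\theta$, which proves Theorem 2.

#### 7) Hardness and local rules

If $X\in[B^\star,\sigma'B^\star]$, then (8) gives $X/(2\bar\delta)\in[\mathrm{mc},\sigma'\Lambda\,\mathrm{mc}]$. Since $\sigma'\Lambda<\sigma$, we may replace the constant $\bar\delta$ by a slightly smaller rational and still have a factor below $\sigma$. Disconnected graphs are treated one component at a time. This proves Theorem 3.ii.

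For part iii, the bipartite case follows from Theorem 1. Otherwise, form the double cover $\tilde G$ on $V\times\{0,1\}$. It joins $(i,a)$ to $(j,1-a)$ with susceptance $b_e$, for each line $e=\{i,j\}$ and each $a$. This network is connected and bipartite.

The graph $G$ has no odd closed walk of length at most $2r+1$. Hence all walks of length at most $r$ from $i$ to a given bus have the same parity, and adjacent buses within $r$ hops of $i$ have opposite parities. The radius-$r$ neighborhoods of $(i,0)$ and $(i,1)$ are thus isomorphic to that of $i$, and the rule assigns $\kappa_i$ to both copies. Safety on $\tilde G$ and Theorem 1 give
$$2\kappa(V)\ge B^\star(\tilde G)=B_{\rm line}(\tilde G)=2B_{\rm line}(G).\qquad∎$$

### C. Proof of Theorem 4

We use $x^2/2\le\sec x-1\le x^2$ for $|x|\le\pi/3$.

#### 1) Upper bounds

Applying (12) to each line with its own limit,
$$B_{\rm line}\le4\bar v^2\sum_eb_e\bar\theta_e^2+2(\bar v-\underline v)^2b(E). \tag{16}$$
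The envelope contains the one with the same band and common limit $0$. By (8), (12) and $\mathrm{mc}\ge b(E)/2$, it follows that $B^\star\ge\eta^{-2}(\bar v-\underline v)^2b(E)$. The second term of (16) is thus at most $2\eta^2B^\star$.

Next, take any $\theta$ within the limits, with $v\equiv\bar v$, $\rho\equiv1$ and $\phi=-2\theta$. Writing $x=\theta_{ij}$, equation (3) and Taylor bounds give
$$\begin{aligned}h_e/\bar v^2&=4x^2\cos x-8x\sin x+4(1-\cos x)\\&\le-2x^2-\tfrac23x^4+\tfrac16x^6\le-2x^2.\end{aligned}$$
By Lemma 3, $B^\star\ge2\bar v^2\sum_eb_e\theta_{ij}^2$. Averaging over the random $\theta$ of Lemma 2 shows that the first term of (16) is at most $2DB^\star$.

#### 2) A criterion for a large gap

Let $b_e=1$ and $\underline v=\bar v=1$. Let $\Gamma$ be the maximum of $\sum_e\theta_{ij}^2$ over the envelope. Assume
$$4d_{\max}\max_e\bar\theta_e^2\le\lambda_2, \tag{17}$$
where $d_{\max}$ is the largest degree and $\lambda_2$ is the second smallest eigenvalue of $L$. Condition (17) can always be met by scaling all limits down.

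Write $\rho=a\mathbf 1+z$ with $z\perp\mathbf 1$. We have $\gamma_e\le\theta_{ij}^2$ and $(\rho_i+\rho_j)^2\le8a^2+4(z_i^2+z_j^2)$. Hence
$$\sum_e\gamma_e(\rho_i+\rho_j)^2\le8\Gamma a^2+\lambda_2\|z\|^2\le\frac{8\Gamma}{n}\|\rho\|^2+\rho^\top L\rho.$$
By (10), every $\kappa$ with all $\kappa_i>8\Gamma/n$ is safe, so $B^\star\le8\Gamma$. Since $B_{\rm line}=4\sum_e(\sec\bar\theta_e-1)$,
$$\frac{B_{\rm line}}{B^\star}\ge\frac{\sum_e\bar\theta_e^2}{4\Gamma}. \tag{18}$$

#### 3) General examples

Take arbitrarily large cubic expanders $G_0$, whose second Laplacian eigenvalue is at least a fixed $\lambda_0\in(0,1]$ [22]. Let $r=\lfloor\log_2(n/6)\rfloor\ge1$. A ball of radius $r$ in $G_0$ has fewer than $n/2$ buses. We can therefore greedily choose at least $n/4$ disjoint pairs of buses, each pair more than $r$ hops apart.

Join each pair by a new line with limit $r\varepsilon$, and give the old lines the limit $\varepsilon$. These limits are attainable, because any other path between the ends of a new line uses a new line or more than $r$ old lines. The degree is at most four, and $r\varepsilon=\sqrt{\lambda_0}/4$ satisfies (17).

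Shift $\theta$ to have mean zero. As the new lines are disjoint,
$$\sum_{\rm new}\theta_{ij}^2\le2\|\theta\|^2\le\frac2{\lambda_0}\sum_{\rm old}\theta_{ij}^2.$$
Thus $\Gamma\le(3/2+3/\lambda_0)n\varepsilon^2$, whereas $\sum_e\bar\theta_e^2\ge nr^2\varepsilon^2/4$. By (18), the ratio is $\Omega(\log^2n)$.

#### 4) Planar examples

Start from one *ordinary* line. In each of $k$ rounds, replace every ordinary line $\{s,t\}$ by a quadrilateral $s,x,t,y$ of ordinary lines, and add a permanent diagonal $\{x,y\}$. The result is planar and has $n\le4^k$ buses.

Give the $4^k$ final ordinary lines the limit $\varepsilon$. Give the $4^{m-1}$ diagonals of round $m$ the limit $2^{k-m+1}\varepsilon$. This is the distance between their ends along ordinary lines, so all limits are attainable. Moreover,
$$\sum_e\bar\theta_e^2=(k+1)4^k\varepsilon^2.$$

Every quadrilateral satisfies
$$\theta_{sx}^2+\theta_{xt}^2+\theta_{ty}^2+\theta_{ys}^2-\theta_{st}^2-\theta_{xy}^2=(\theta_s+\theta_t-\theta_x-\theta_y)^2\ge0.$$
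Summing over all rounds shows that the sum of $\theta_{ij}^2$ over the diagonals is at most its sum over the final ordinary lines. Hence $\Gamma\le2\cdot4^k\varepsilon^2$.

Choose $\varepsilon$, depending on $k$, so that (17) holds and all limits are at most $\pi/3$. By (18), the ratio is at least $(k+1)/8\ge(\log_2n)/16$. ∎

## V. Numerical Example

Consider four inverters joined pairwise, with $b_e=10$ p.u. and $\bar\theta=20^\circ$. Then $b(E)=60$, $\mathrm{mc}=40$ and $L\preceq40I$. The table evaluates the formulas above. In its last column, $\bar\delta$ is bounded below by its value at $v_i=v_j=1.05$.

| Budget (p.u.) | $\underline v=\bar v=1$ | $[\underline v,\bar v]=[0.95,1.05]$ |
|---|---|---|
| Bus-local condition [4] | 15.40 | ≥ 38.16 |
| Line-wise certificate [1] | 15.40 | ≥ 16.98 |
| Laplacian certificate, $\kappa_i>40\gamma$ | 10.27 | 12.12 |
| Lower bound (8) for all safe gains | 10.27 | ≥ 11.32 |

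At flat voltage, the Laplacian certificate raises the admissible uniform gain $k_q$ from $0.259$ to $0.389$. No certificate can admit $k_q=0.390$, because the state in which two buses lead the other two by $20^\circ$ is then unstable. With the ±5% band, the Laplacian budget is within 8% of optimal. The factor $\Lambda$ is close to 2 for this band, so Theorem 3.i is a better design rule here than (9).

## VI. Conclusion

We have bounded how far the certificate of [1] can be improved when fixed gains must cover an operating envelope. Under a common angle limit, the maximum cut governs the answer, and at most half of the budget can be saved. Under unequal attainable limits of at most 60° and a fixed band, the improvement factor is $O(\log^2n)$, or $O(\log n)$ on planar networks, and both orders occur at flat voltage.

The results concern lossless, quasi-stationary lines with an inverter at every bus, and states without angle winding around cycles. The envelope places no separate limits on injections. Such limits may exclude the extreme states used here and allow smaller budgets.

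## VII. AI Usage Disclosure

The results and text of this paper were produced by an AI system. The example evaluates closed-form expressions and involves no simulation.

## References

[1] Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643, 2026.

[2] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control Netw. Syst.*, 2019.

[3] V. Häberle, X. He, L. Huang, F. Dörfler, and S. Low, "Decentralized parametric stability certificates for grid-forming converter control," arXiv:2503.05403.

[4] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832.

[5] B. Rathnayake and S. Geng, "Cluster-based distributed small-signal stability certificates for grid-forming inverter networks," arXiv:2607.16985, 2026.

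[6] S. Wang and S. Geng, "Decentralized stability-constrained optimal power flow for inverter-based power systems," arXiv:2604.17603, 2026.

[7] I. Bačić, J. Niehues, P. C. Böttcher, C. Dieball, L. Rydin Gorjão, A. Benigni, F. Hellmann, and D. Witthaut, "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[8] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, 2014.

[9] S. Kundu, W. Du, S. P. Nandanoori, F. Tuffner, and K. Schneider, "Identifying parameter space for robust stability in nonlinear networks: A microgrid application," arXiv:1903.09145.

[10] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Syst.*, 1993.

[11] C. Delorme and S. Poljak, "Laplacian eigenvalues and the maximum cut problem," *Math. Program.*, 1993.

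[12] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.

[13] D. Angluin, "Local and global properties in networks of processors," *Proc. STOC*, 1980.

[14] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, 1985.

[15] S. Rao, "Small distortion and volume preserving embeddings for planar and Euclidean metrics," *Proc. SoCG*, 1999.

[16] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, 1995.

[17] I. Newman and Y. Rabinovich, "A lower bound on the distortion of embedding planar metrics into Euclidean space," *Discrete Comput. Geom.*, 2003.

[18] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[19] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

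[20] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 2010.

[21] OpenAI, "A direct proof of optimal Max-Cut hardness," preprint, github.com/openai/math, 2026.

[22] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[23] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *Proc. STOC*, 1993.

## Appendix

### A. Proof of Lemma 1

Each side equals the integral over $u>0$ of the same expression evaluated at the indicator of $\{i:p_i>u\}$. We may therefore assume that $p$ is the indicator of a set $S$. Let $E_{\rm in}$ and $E_{\rm out}$ be the lines with both ends in $S$ and with no end in $S$, respectively.

We use a standard exchange argument. Outside $S$, assign the buses to sides as in $C^\star$. Inside $S$, assign them as in $C$, either directly or with the sides swapped. This gives two cuts, and each line of $\partial S$ lies in exactly one of them. Their mean weight is at most $b(C^\star)$, so
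$$b(C\cap E_{\rm in})+\tfrac12b(\partial S)+b(C^\star\cap E_{\rm out})\le b(C^\star).$$
It follows that $2b(C\cap E_{\rm in})+b(C\cap\partial S)\le2b(C^\star\setminus E_{\rm out})$, which is the claim. ∎

### B. Proof of Lemma 2

Bourgain's theorem [14], [16] provides a random nonempty $A\subseteq V$ with
$$\mathbb E|\ell(i,A)-\ell(j,A)|\ge c\,\ell(i,j)/\log n$$
for all $i,j$, where $c>0$ is absolute. Take $\theta_i=\ell(i,A)$ and apply Jensen's inequality.

For planar graphs we follow Rao's construction. It rests on the following decomposition theorem [23], [15]. There is an absolute $\beta\in(0,1)$ such that every planar graph with nonnegative lengths has, for each $R>0$, a random partition with two properties:

- Each part has diameter at most $R$ in the shortest-path distance.
- For each vertex, the ball of radius $\beta R$ around it lies in one part with probability at least $1/2$.

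Call the integer $k$ with $\bar\theta_e/4\le2^k<\bar\theta_e/2$ the *scale* of line $e$. For each scale $k$ that occurs, put $R=2^k$. Set all lengths at most $R/n$ to zero, obtaining a distance $\ell_k$ with $\ell-R\le\ell_k\le\ell$. Take the random partition for $\ell_k$ and $R$, give its parts $P$ independent uniform signs $s_P$, and define
$$g_k(i)=s_P\min\{R,\ell_k(i,V\setminus P)\}\qquad(i\in P).$$
Then $|g_k(i)-g_k(j)|\le2\min\{R,\ell_k(i,j)\}$.

Let $m=\lceil\log_2n\rceil$ and choose a uniform residue $a$ modulo $m$. With all choices independent, put
$$\theta=\frac16\sum_{k\equiv a}g_k.$$

Fix a line $e$. Scales with $R\ge n\bar\theta_e$ contribute nothing to $6|\theta_{ij}|$. Those with $R<\bar\theta_e$ contribute at most $4\bar\theta_e$ in total. At most one chosen scale lies in between, and it contributes at most $2\bar\theta_e$. Hence $|\theta_{ij}|\le\bar\theta_e$.

The scale $k$ of $e$ is chosen with probability $1/m$. At this scale $\ell_k(i,j)\ge\bar\theta_e-R>R$, so $i$ and $j$ lie in different parts. With probability at least $1/2$, we have $|g_k(i)|\ge\beta\bar\theta_e/4$. The sign of $g_k(i)$ is independent of its magnitude and of all other terms of $\theta_{ij}$. Therefore
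$$\mathbb E\,\theta_{ij}^2\ge\frac1{2m}\Big(\frac{\beta\bar\theta_e}{24}\Big)^2.\qquad∎$$

### C. Proof of Lemma 3

For $\rho=0$, the form $H=\sum_eb_ev_iv_j\cos\theta_{ij}(\phi_i-\phi_j)^2$ is positive unless $\phi$ is constant. The stated condition therefore means that $H$ is positive definite modulo uniform angle shifts.

The partial derivatives of $H/2$ in $\phi_i$ and $\rho_i$ are $\Delta P_i$ and $\Delta Q_i+\kappa_i\rho_i$. Along solutions of (2), the function
$$W=\tfrac12H+\tfrac12\sum_i\frac{\tau_{\omega,i}}{k_{p,i}}\dot\phi_i^2$$
thus satisfies
$$\dot W=-\sum_i\Big(\frac{\dot\phi_i^2}{k_{p,i}}+\kappa_i\tau_{v,i}\dot\rho_i^2\Big).$$

If $H$ is positive definite modulo shifts, so is $W$. Any solution with $\dot W\equiv0$ is then a constant uniform shift, and LaSalle's principle gives stability.

Conversely, suppose the state is stable. Start from $(\phi,\rho)$ with $\rho\ne0$ and $\dot\phi=0$. Then $W\to0$, and the solution is not constant because $\rho\to0$. Hence
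$$\tfrac12H(\phi,\rho)=W(0)=-\int_0^\infty\dot W\,dt>0.\qquad∎$$
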